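# How Strong Are the Rounded Psd Inequalities for the Stable Set Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *rounded psd* inequalities for the cut polytope give, by projection, an upper bound $\rho(G)$ on the stability number of a graph $G$. Giandomenico and Letchford showed that they imply many classical inequalities for the stable set polytope, and predicted that they would be very strong cutting planes. We compare them with the Lasserre hierarchy. Fix a level $t\ge4$, let $k$ be large in terms of $t$, and let $n\ge k$. We show that the largest value of the level-$t$ bound on an $n$-vertex graph with $\rho(G)\le k$ is $2^{\Theta(\sqrt{\log k\log n})}$, where the constants may depend on $t$. In particular, the rounded psd inequalities can beat any fixed level by a polynomial factor. For the max-cut formulation in which edges are penalised rather than forbidden, they can likewise beat any polynomial-size semidefinite relaxation of the cut polytope.

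We also prove that $\rho(G)\ge\vartheta(G)^2/(9n)$. Hence, for every $\varepsilon>0$, their integrality gap can be $n^{1-\varepsilon}$ on graphs for which a fixed level, depending on $\varepsilon$, is exact.

**Key words.** Max-cut problem – Stable set problem – Cutting planes – Lasserre hierarchy

## 1. Introduction

This paper deals with upper bounds on the *stability number* $\alpha(G)$, the largest number of pairwise non-adjacent vertices in a graph $G=(V,E)$. Each relaxation of the cut polytope supplies such a bound, because the stable set polytope is a projection of one of its faces (Laurent, Poljak & Rendl [14]).

Giandomenico & Letchford [9] studied this projection for the *rounded psd* inequalities. They derived from it the web and antiweb inequalities and many liftings of them, and concluded that the class should be an excellent source of cutting planes. For the web inequalities they found more: a compact semidefinite relaxation of Lovász & Schrijver [17] already implies them. This leaves a basic question. Does rounding achieve anything substantial that compact semidefinite relaxations cannot?

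The natural benchmark is the Lasserre hierarchy. Write $\mathrm{las}_t(G)$ for its bound at level $t$, and $\rho(G)$ for the bound given by all rounded psd inequalities. Our main results are as follows:

- Fix $t\ge4$. For $k$ large in terms of $t$, and $n\ge k$, the maximum of $\mathrm{las}_t(G)$ over $n$-vertex graphs with $\rho(G)\le k$ is $2^{\Theta(\sqrt{\log k\log n})}$ (Theorem 4). The constant in the upper bound is absolute, and the one in the lower bound depends on $t$.
- Consequently, for each $t$ there are $\delta>0$ and arbitrarily large graphs with $\rho(G)\le n^\delta$ and $\mathrm{las}_t(G)\ge n^{2\delta}$. Only the inequalities with vertex coefficients in $\{0,\pm1\}$, the subclass singled out in [9], are needed.
- If edges are penalised in the objective, a polynomial separation holds against every semidefinite relaxation of the cut polytope of a given polynomial size (Theorem 5).
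- Every graph satisfies $\rho(G)\ge\vartheta(G)^2/(9n)$ (Theorem 1). It follows that $\rho$ can be as large as $n^{1-\varepsilon}$ while $\alpha$ is bounded in terms of $\varepsilon$.

All of these concern unit vertex weights, and none needs a complexity assumption.

The paper is organised as follows. Section 2 recalls the two relaxations and the relevant literature. Section 3 shows what a small value of $\rho$ forces on the Lasserre bounds. Section 4 constructs the separating graphs, and Section 5 contains some conclusions.

## 2. Review of Known Results

### 2.1. The rounded psd inequalities

Let $V=\{1,\dots,n\}$, and let $C_{n+1}$ be the cut polytope on $V\cup\{0\}$, with edge variables $y_{ij}$. The rounded psd inequalities are
$$\sum_{0\le i<j\le n}b_ib_jy_{ij}\le\Big\lfloor\tfrac14\Big(\sum_{i=0}^nb_i\Big)^2\Big\rfloor\qquad(b\in\mathbb Z^{n+1}).$$
Those with an odd coefficient sum imply the others (see [6, 9]). Write that sum as $2c+1$, and put $x_i=y_{0i}$ and $X_{ij}=(x_i+x_j-y_{ij})/2$. We obtain the form given by Boros & Hammer [5]:
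$$\sum_{i\ne j}b_ib_jX_{ij}+\sum_i\big(b_i^2-(2c+1)b_i\big)x_i+c(c+1)\ge0\qquad(b\in\mathbb Z^V,\ c\in\mathbb Z).\tag{1}$$
Sums over $i\ne j$ are always over ordered pairs. Inequality (1) linearises $(b^Tx-c)(b^Tx-c-1)\ge0$. It is unchanged when $(b,c)$ is replaced by $(-b,-c-1)$, so we may take $c\ge0$. We call it a *unit* inequality if $b\in\{0,\pm1\}^V$.

The bound $\rho(G)$ is the maximum of $\sum_ix_i$ subject to (1) and to $X_{ij}=0$ for $\{i,j\}\in E$. The unit inequalities include $0\le X_{ij}\le x_i\le1$ and, under these equations, the clique inequalities.

### 2.2. The Lasserre hierarchy

Level $t$ of the hierarchy [12, 13] has a variable $Y_T$ for each $T\subseteq V$ with $|T|\le2t$. It requires that $Y_\emptyset=1$, that $Y_T=0$ unless $T$ is stable, and that the matrix $(Y_{T\cup T'})_{|T|,|T'|\le t}$ be psd. The maximum of $\sum_iY_{\{i\}}$ is $\mathrm{las}_t(G)$.

Equivalently, the linear functional given by $\mathcal L(\prod_{i\in T}x_i)=Y_T$ and $x_i^2=x_i$ is non-negative on squares of polynomials of degree at most $t$. The bound is non-increasing in $t$. It equals the Lovász number $\vartheta(G)$ when $t=1$, and it equals $\alpha(G)$ when $t\ge\alpha(G)$ [13].

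### 2.3. Connections between the two

Grigoriev [10] showed that no fixed level of the hierarchy implies all of the inequalities (1); see also Lee *et al.* [15]. Lee, Raghavendra & Steurer [16] used this to bound the size of exact semidefinite formulations of the cut polytope. These are the closest results to ours. However, a psd solution violates (1) by at most $1/4$, and these results do not say whether such violations can change a stable set bound by more than a constant factor. For Chvátal–Gomory cuts they cannot: on packing problems, a fixed level approximates any fixed number of rounds to any prescribed accuracy (Mastrolilli [18]).

Strong lower bounds are known for the hierarchy [19, 20] and for general semidefinite relaxations [11, 16]. They compare a relaxation with the true optimum, and do not give an upper bound on $\rho$. Integrality gaps for vertex cover with hypermetric inequalities of small support appear in [8].

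Alon & Kahale [1] proved that $\vartheta(G)=O(n^{1-2/k})$ when $\alpha(G)<k$. We will use a complementary result of Feige [7] (see also [3, Section 1.1]): for every $\varepsilon>0$ there are a constant $k$ and arbitrarily large graphs with $\alpha(G)<k$ and $\vartheta(G)\ge n^{1-\varepsilon}$.

## 3. Consequences of a Small Rounded Psd Bound

All implied constants in this section are absolute.

### 3.1. A normal form

**Lemma 1.** *Suppose that $\rho(G)\le k$, and let $\beta=5k$. There are finitely many vectors $b^\ell\in\mathbb Z^V$, weights $\lambda_\ell\ge0$, and real vectors $p_i$ $(i\in V)$ such that*
$$\sum_\ell\lambda_\ell b_i^\ell b_j^\ell+p_i\cdot p_j=-1\qquad(i\ne j,\ \{i,j\}\notin E),\tag{2}$$
$$\sum_\ell\lambda_\ell\big((b_i^\ell)^2-b_i^\ell\big)+\|p_i\|^2\le\beta\qquad(i\in V).\tag{3}$$

*Proof.* By compactness, finitely many inequalities (1) imply $\sum_ix_i\le10k/9$. Let their data be $(b^\ell,c_\ell)$, with $c_\ell\ge0$. Linear programming duality gives multipliers $\lambda_\ell\ge0$ with
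$$\sum_\ell\lambda_\ell c_\ell(c_\ell+1)\le\frac{10k}9,\qquad\sum_\ell\lambda_\ell\big((b^\ell_i)^2-(2c_\ell+1)b^\ell_i\big)=-1,\qquad\sum_\ell\lambda_\ell b^\ell_ib^\ell_j=0,$$
the last for distinct non-adjacent $i,j$.

Define vectors $u_i=(\sqrt{\lambda_\ell}\,b_i^\ell)$ and $u_0=(\sqrt{\lambda_\ell}\,(c_\ell+\frac12))$, indexed by the $\ell$ with $c_\ell\ge1$. Since $(c+\frac12)^2\le\frac98c(c+1)$ for $c\ge1$, we have $\beta':=4\|u_0\|^2\le5k$. Let $e_i=\sum_{c_\ell=0}\lambda_\ell((b_i^\ell)^2-b_i^\ell)\ge0$. The second relation reads
$$d_i:=2u_0\cdot u_i=1+e_i+\|u_i\|^2.$$
If $u_i'$ is the component of $u_i$ orthogonal to $u_0$, the third reads
$$\sum_{c_\ell=0}\lambda_\ell b_i^\ell b_j^\ell+u_i'\cdot u_j'=-d_id_j/\beta'.$$

Now keep only the vectors $b^\ell$ with $c_\ell=0$. In each, retain the $i$th entry with probability $1/d_i$, independently, and otherwise replace it by zero. Give every outcome the weight $\beta'\lambda_\ell$ times its probability, and put $p_i=\sqrt{\beta'}\,u_i'/d_i$. Then (2) holds, and the left side of (3) is at most $\beta'(e_i+\|u_i\|^2)/d_i\le\beta$. □

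### 3.2. The first level

Balla [2] obtained a bound of the following form for Schrijver's variant of $\vartheta$, by squaring inner products. The additional ingredient here is a count of positive eigenvalues.

**Theorem 1.** *Every graph on $n$ vertices satisfies $\vartheta(G)^2\le9n\rho(G)$.*

*Proof.* There are unit vectors $v_i$, orthogonal on edges, such that $\sum_iv_iv_i^T$ has an eigenvalue of at least $\vartheta(G)$. Put $Q_{ij}=(v_i\cdot v_j)^2$. Taking the trace of the square gives $\sum_{i,j}Q_{ij}\ge\vartheta(G)^2$.

For $b\in\mathbb Z^V$, the matrix $L=\sum_ib_iv_iv_i^T$ has at most $|\{i:b_i>0\}|$ positive eigenvalues. Applying $s^2\ge2s-1$ to each of them gives $\operatorname{tr}L^2\ge2\operatorname{tr}L-|\{i:b_i>0\}|$. Therefore
$$\sum_{i\ne j}Q_{ij}b_ib_j\ge\sum_i\big(2b_i-b_i^2-\mathbf 1[b_i>0]\big)\ge-\tfrac32\sum_i(b_i^2-b_i).$$
As $Q$ is psd, we also have $\sum_{i\ne j}Q_{ij}\,p_i\cdot p_j\ge-\sum_i\|p_i\|^2$.

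Apply Lemma 1 with $k=\rho(G)\ge1$, multiply (2) by $Q_{ij}$, and sum. By (3), $\sum_{i\ne j}Q_{ij}\le\frac32\beta n$. Hence $\vartheta(G)^2\le n+\frac{15}2kn\le9kn$. □

Combining this with the result of Feige gives:

**Corollary 1.** *For every $\varepsilon>0$ there are a constant $t$ and arbitrarily large graphs with $\mathrm{las}_t(G)=\alpha(G)\le t$ and $\rho(G)\ge n^{1-\varepsilon}$.*

### 3.3. The fourth level

We pass repeatedly to smaller vertex sets. This is a form of reweighting, as in [4], but one that does not use up levels of the hierarchy.

Fix a feasible functional $\mathcal L$ for level 4. Call $U\subseteq V$ *active* if $\mathcal L((\sum_{i\in U}x_i)^4)>0$. For such a set, draw $(I_1,\dots,I_4)\in U^4$ with probability proportional to $\mathcal L(x_{I_1}x_{I_2}x_{I_3}x_{I_4})$, which is non-negative. This distribution is symmetric, and any two entries are equal or non-adjacent. The bilinear forms
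$$(f,g)\mapsto\mathbb E\,f(I_1,I_2)g(I_3,I_4),\tag{4}$$
$$(f,g)\mapsto\mathbb E\,\mathbf 1[I_3=j]f(I_1)g(I_2)\qquad(j\in U)\tag{5}$$
are psd, since they arise from sums of squares of polynomials of degree at most 3. Put $\xi(U)=\Pr(I_1=I_2)$.

**Lemma 2.** *Suppose that $\rho(G)\le k$, where $k\ge2$. There is a number $K=k^{O(1)}$, $K\ge2$, such that every active $U$ with $\xi(U)\le1/K$ has an active subset $U'$ with*
$$|U'|\le K\xi(U)|U|\qquad\text{and}\qquad\xi(U')\le K\xi(U).$$

*Proof.* Use Lemma 1, and let $K$ be a large constant times $\beta^{24}$. Write $\xi=\xi(U)$, $\pi_i=\Pr(I_1=i)$ and $\pi_{ij}=\Pr(I_1=i,I_2=j)$. The matrix $(\pi_{ij})$ is psd by (4).

Call $i\in U$ *good* if $\pi_{ii}\le16\xi\pi_i$ and $\pi_i\ge1/(16|U|)$. The other vertices have total probability at most $1/8$, and we set their $b_i^\ell$ and $p_i$ to zero. With probability at least $1/2$, the vertices $I_1$ and $I_2$ are distinct and good. Also $\sum_{i\ne j}\pi_{ij}\,p_i\cdot p_j\ge-\beta\xi$. So (2) gives
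$$\sum_\ell\lambda_\ell q_\ell\le-\tfrac12+\beta\xi,\qquad\text{where }q_\ell=\sum_{i\ne j}\pi_{ij}b_i^\ell b_j^\ell.\tag{6}$$
Let $A_\ell=\{i\in U:b_i^\ell=1\}$ and $r^\ell=b^\ell-\mathbf 1_{A_\ell}$. Both $|r_i^\ell|$ and $(r_i^\ell)^2/2$ are at most $(b_i^\ell)^2-b_i^\ell$. Thus
$$\sum_\ell\lambda_\ell|r_i^\ell|\le\beta,\qquad\sum_\ell\lambda_\ell(r_i^\ell)^2\le2\beta.\tag{7}$$

Suppose first that $\pi(A_\ell)\ge32\xi$. Put $\mu=\sum_i\pi_ib_i^\ell$ and $e=\sum_i\pi_i((b_i^\ell)^2-b_i^\ell)$. Then $\mu+e\ge32\xi$, and Cauchy–Schwarz gives $q_\ell\ge\mu^2-16\xi(\mu+e)$. Either $\mu\ge16\xi$ or $\mu<e$, and in both cases $q_\ell\ge-32\xi e$. By (3), these indices contribute at least $-32\beta\xi$ to (6).

Call the remaining indices *small*. For them, put $a_{\ell j}=\Pr(I_2\in A_\ell\mid I_1=j)$. We have
$$q_\ell\ge-2\sum_j\pi_j|r_j^\ell|a_{\ell j}-\sum_i\pi_{ii}(r_i^\ell)^2.$$
It follows from (6) and (7) that
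$$\sum_{\ell\text{ small}}\lambda_\ell\sum_j\pi_j|r_j^\ell|a_{\ell j}\ge\tfrac14-\tfrac{35}2\beta\xi\ge\tfrac18.$$
By (7), the terms with $a_{\ell j}<1/(32\beta)$ contribute at most $1/32$, and so do those with $|r_j^\ell|>64\beta$. Define
$$B_\ell=\{j:0<|r_j^\ell|\le64\beta,\ a_{\ell j}\ge1/(32\beta)\}.$$
From now on, all sums are over small $\ell$. We have shown that $\sum_\ell\lambda_\ell\pi(B_\ell)=\Omega(1/\beta)$. Each vertex lies in sets $B_\ell$ of total weight at most $\beta$. Moreover, $\pi(B_\ell)\le32\beta\pi(A_\ell)=O(\beta\xi)$. As the members of $B_\ell$ are good,
$$|B_\ell|=O(\beta\xi|U|).\tag{8}$$

Let $m_s=\sum_\ell\lambda_\ell\Pr(I_1,\dots,I_s\in B_\ell)$, so that $m_1\le\beta$. Let $\mathcal E_\ell$ be the event that $I_1$ and $I_2$ are distinct members of $A_\ell$. For distinct non-adjacent good vertices $i,j$, relations (2), (3) and (7) give
$$\sum_{\ell:\,i,j\in A_\ell}\lambda_\ell\le|p_i\cdot p_j|+\sum_\ell\lambda_\ell\big(|r_i^\ell|+|r_j^\ell|+|r_i^\ell r_j^\ell|\big)\le5\beta,$$
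where the middle sum runs over all indices. Hence $\sum_\ell\lambda_\ell\Pr(\mathcal E_\ell)\le5\beta$. By (5), $\Pr(I_1,I_2\in A_\ell\mid I_3=j)\ge a_{\ell j}^2$, and so
$$\sum_\ell\lambda_\ell\Pr(\mathcal E_\ell,\ I_3\in B_\ell)\ge(32\beta)^{-2}\sum_\ell\lambda_\ell\pi(B_\ell)-\beta\xi=\Omega(\beta^{-3}).$$
By Cauchy–Schwarz for (4), the square of the left side is at most $5\beta m_2$. Thus $m_2=\Omega(\beta^{-7})$. In the same way, (5) gives $m_2^2\le m_1m_3$ and (4) gives $m_3^2\le m_2m_4$. Therefore $m_4\ge m_2^3/m_1^2=\Omega(\beta^{-23})$.

Finally, $\sum_\ell\lambda_\ell\Pr(I_1=I_2,\ I_1,\dots,I_4\in B_\ell)\le\beta\xi$. Some $B_\ell$ is therefore active, with $\xi(B_\ell)\le\beta\xi/m_4=O(\beta^{24}\xi)$. By (8), we can take it as $U'$. □

**Theorem 2.** *If $G$ has $n$ vertices and $\rho(G)\le k$, where $k\ge2$, then $\mathrm{las}_4(G)\le2^{O(\sqrt{\log k\log n})}$.*

*Proof.* Take $\mathcal L$ optimal, with value $S\le n$, and let $s_j=\mathcal L((\sum_ix_i)^j)$. Cauchy–Schwarz gives $s_j^2\le s_{j-1}s_{j+1}$ for $j=1,2,3$; for $j=2$ we use $x_i=x_i^2$. Hence $V$ is active and $\xi(V)=s_3/s_4\le1/S$.

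If $S<K^2$, then $(\log S)^2\le2\log K\log n$. Otherwise, apply Lemma 2 repeatedly, $j=\lfloor\log S/(2\log K)\rfloor$ times in all. At every application $K\xi\le K^j/S\le S^{-1/2}$. The final set is non-empty, so $1\le nS^{-j/2}$. As $j\ge\log S/(4\log K)$, we obtain $(\log S)^2\le8\log K\log n$. □

## 4. Graphs on Which Rounding Is Stronger

Throughout this section $t$ is fixed, and implied constants depend only on $t$. The parameters $B$ and $\Lambda$ are arbitrary integers exceeding a sufficiently large constant.

Each vertex will receive a label in $\{0,\pm1\}^m$ with few negative entries, and non-adjacent vertices will have labels with negative inner product. One unit inequality per coordinate then bounds $\rho$. The work lies in finding a large Lasserre solution. We first define moments for a single coordinate. Their product over the coordinates makes the inner products negative on average, and a filter makes them negative always. Random sampling, as in randomised graph products [7], then reduces the number of vertices.

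### 4.1. Moments and a filter

The *type* of a word over $\{0,\pm1\}$ is the pair $\gamma=(\gamma_1,\gamma_2)$ which counts its entries $+1$ and $-1$. We write $|\gamma|=\gamma_1+\gamma_2$. In a subscript, a word stands for its type. Put $h_\gamma=\gamma_1!\,\gamma_2!$, with four exceptions:
$$h_{11}=7,\qquad h_{01}=c,\qquad h_{10}=Q,\qquad h_{00}=Q^3.$$
Let $\Gamma_\kappa$ be the matrix $(h_{\kappa+\sigma+\tau})$, indexed by the types $\sigma,\tau$ of size at most $t$.

**Lemma 3.** *There is a positive integer $c$ such that the following holds for all large $Q$. The matrix $\Gamma_\kappa$ is psd for $0<|\kappa|\le t$, and $\Gamma_0$ becomes psd when $c$ is added to its diagonal entry indexed by $(1,0)$.*

*Proof.* The numbers $\gamma_1!\,\gamma_2!$ are the moments of the density $e^{-a-b}$ on $\mathbb R_+^2$. So, without the exceptions, all of the matrices are positive definite.

For $|\kappa|\ge2$, the exceptions can only increase a diagonal entry. For $|\kappa|=1$, they affect only row and column $0$. The diagonal entry there is $c$ or $Q$, and the other entries depend on neither. It suffices to take $c$ and $Q$ large.

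For $\kappa=0$, the submatrix omitting the indices $0$ and $(1,0)$ is unaffected. Restoring $(1,0)$, with diagonal entry $2+c$, keeps it positive definite for large $c$. Restoring $0$ adds the diagonal entry $Q^3$ and off-diagonal entries $O(Q)$. □

**Lemma 4.** *Let $P$ be a Poisson variable whose mean $\lambda$ is a large integer. There is a function $\varphi_\lambda:\mathbb Z\to[0,2]$, vanishing outside $[\lambda/2,3\lambda/2]$, such that $\mathbb E\,\varphi_\lambda(P+i)=1$ for all integers $0\le i\le\lambda/200$.*

*Proof.* Let $d=\lfloor\lambda/200\rfloor$ and $W=[\lambda/2,3\lambda/2]$. Let $l_0,\dots,l_d$ be the Lagrange polynomials for the nodes $\lambda,\dots,\lambda+d$. Then
$$|l_j(x)|\le2^d(|x-\lambda|+d)^d/d!\le19^de^{|x-\lambda|/8}.$$
Outside $W$ we have $e^{|x-\lambda|/8}\le e^{-\lambda/16}e^{|x-\lambda|/4}$. Also $\mathbb E\,e^{\pm(P-\lambda)/4}\le e^{0.0341\lambda}$. Hence, for large $\lambda$,
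$$\mathbb E\big[|l_j(P)|\,\mathbf 1[P\notin W]\big]\le2\cdot19^de^{-\lambda/36}\le\frac{2^{-d}}{3\sqrt\lambda}\le\Pr(P=\lambda+j).$$

Take the indicator function of $W$, and add $\mathbb E[l_j(P)\mathbf 1[P\notin W]]/\Pr(P=\lambda+j)$ to its value at $\lambda+j$, for each $j$. The result $\varphi_\lambda$ has values in $[0,2]$. By interpolation, $\mathbb E\,\varphi_\lambda(P)f(P)=\mathbb Ef(P)$ for all polynomials $f$ of degree at most $d$. Thus, for $i\le d$,
$$\mathbb E\,\varphi_\lambda(P+i)=\lambda^{-i}\,\mathbb E\big[\varphi_\lambda(P)P(P-1)\cdots(P-i+1)\big]=1.\qquad\square$$

### 4.2. Weights on tuples of labels

Fix $c$ as in Lemma 3, and set
$$Q=B^{2\Lambda},\qquad\nu_\gamma=\Lambda B^{2-|\gamma|}h_\gamma,\qquad m=\nu_{00}=\Lambda B^2Q^3,$$
$$p=\nu_{10}/m=1/(BQ^2),\qquad q=\nu_{01}/m\le p,\qquad Z=1+p+q.$$
Note that $p^2\le\Lambda/m$.

A *label* is an element of $\Omega=\{0,\pm1\}^m$. Let $\mu$ be the distribution on $\Omega$ with independent entries, equal to $0,1,-1$ with probabilities $1/Z,p/Z,q/Z$. A label is *regular* if it has at most $4\nu_{10}$ entries $+1$ and at most $4\nu_{01}$ entries $-1$. By Markov's inequality, this has probability at least $1/2$.

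For two labels, let $\mathrm{opp}(z,z')$ and $\mathrm{eq}(z,z')$ count the coordinates in which their product is $-1$ and $+1$, respectively. Put
$$\psi(z,z')=e^{c\Lambda}\,\varphi_{14\Lambda}(\mathrm{opp}(z,z'))\,\varphi_{4\Lambda}(\mathrm{eq}(z,z')).$$
If $\psi(z,z')>0$, then $7\Lambda\le\mathrm{opp}\le21\Lambda$ and $\mathrm{eq}\le6\Lambda$. In that case
$$z\cdot z'\le-\Lambda,\qquad\mathrm{opp}(z,z')+\mathrm{eq}(z,z')\le27\Lambda.\tag{9}$$

Regard a tuple $T=(z_1,\dots,z_j)$ of at most $2t$ labels as a matrix with $m$ columns, of types $\gamma(1),\dots,\gamma(m)$. Define
$$\theta_\gamma=\frac{\nu_\gamma}{mp^{\gamma_1}q^{\gamma_2}},\qquad W(T)=\prod_{\ell=1}^m\theta_{\gamma(\ell)},\qquad F(T)=W(T)\prod_{a<b}\psi(z_a,z_b),$$
except that $F(T)=0$ if some $z_a$ is not regular. Observe that $\theta_\gamma=1$ for $|\gamma|\le1$.

Now let $K$ be a tuple of $j\le t$ labels with $F(K)>0$. On tuples $I,J$ of length at most $t-j$, define the kernel
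$$H_K(I,J)=\frac{F(K,I,J)}{\sqrt{F(K,I)F(K,J)}},$$
taken to be zero if the denominator vanishes. We give the tuples of length $r$ the product measure $\mu^r$, so the total mass is at most $t+1$. The norm and spectrum of a kernel are those of the associated operator on $L^2$, that is, of the matrix $\big(\sqrt{\mu(I)\mu(J)}\,H_K(I,J)\big)$.

**Lemma 5.** *Let $\varepsilon=B^{-\Lambda/(200t^2)}$. The entries of $H_K$ are at most $R=B^{O(\Lambda^2)}$, and its spectrum lies in $[-\varepsilon,e^{O(\Lambda)}]$.*

*Proof.* Let $I$ and $J$ have lengths $r$ and $s$. Cancelling common factors gives
$$H_K(I,J)=g(I)g(J)\,\frac{W(K,I,J)}{\sqrt{W(K,I)W(K,J)}}\prod_{a\le r,\ b\le s}\psi(I_a,J_b).\tag{10}$$
Here $g(I)$ is zero if $I$ contains a label that is not regular. Otherwise it is the product of $\sqrt\psi$ over the pairs in $(K,I)$ that do not lie within $K$. Thus $0\le g\le e^{O(\Lambda)}$.

If (10) is non-zero, then by (9) each $W$ has only $O(\Lambda)$ factors other than 1. Each factor lies between $m^{-O(1)}$ and $m^{O(1)}$, and $m=B^{O(\Lambda)}$. This bounds the entries. We treat the spectrum in three steps.

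*Step 1: a generating function.* Introduce complex variables $u_{ab}$ and $u'_{ab}$ for $a\le r$ and $b\le s$, collectively denoted by $u$, and one more variable $v$. For words $\sigma,\tau$ of lengths $r,s$, let $u^{\sigma,\tau}$ be the product of the $u_{ab}$ with $\sigma_a\tau_b=-1$ and the $u'_{ab}$ with $\sigma_a\tau_b=1$. Define matrices
$$A_\kappa(\sigma,\tau)=\frac{\nu_{\kappa+\sigma+\tau}\,u^{\sigma,\tau}+v\Lambda\,\mathbf 1[\kappa=0,\text{ and both }\sigma,\tau\text{ have type }(1,0)]}{\sqrt{\nu_{\kappa+\sigma}\,\nu_{\kappa+\tau}}},$$
$$\mathcal T_{rs}(u,v)=\bigotimes_{\ell=1}^mZ^{-(r+s)/2}A_{\kappa(\ell)},$$
where $\kappa(\ell)$ is the type of column $\ell$ of $K$. The $(I,J)$ entry of $\mathcal T_{rs}(u,0)$ is
$$\sqrt{\mu(I)\mu(J)}\,\frac{W(K,I,J)}{\sqrt{W(K,I)W(K,J)}}\prod_{a,b}u_{ab}^{\mathrm{opp}(I_a,J_b)}(u'_{ab})^{\mathrm{eq}(I_a,J_b)}.\tag{11}$$

Put all $u$-variables equal to 1, and put $v=c$. Then $A_\kappa(\sigma,\tau)$ is an entry of the corresponding psd matrix in Lemma 3, multiplied by a positive function of $\sigma$ and the same function of $\tau$. Entrywise products of psd kernels are psd. Therefore
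$$\text{the block matrix }(\mathcal T_{rs}(1,c))_{r,s}\text{ is psd.}\tag{12}$$

*Step 2: a norm bound.* Let $\omega=B^{1/(2t^2)}$ and $L(u,v)=\Lambda\sum_{a,b}(14u_{ab}+4u'_{ab}+v)$. We claim that
$$\|\mathcal T_{rs}(u,v)\|\le\exp(\operatorname{Re}L+O(\Lambda))\qquad\text{if }|u_{ab}|,|u'_{ab}|\le\omega\text{ and }|v|\le\sqrt Q.\tag{13}$$

We use an elementary fact. Suppose that a partitioned matrix has a scalar upper left block $x$ with $|x|\ge3/4$, off-diagonal blocks of norm at most $\eta$, and a lower right block of norm at most $1/2$. Then its norm is at most $|x|+4\eta^2$, by comparison with the $2\times2$ matrix of these bounds.

In the stated range, $|u^{\sigma,\tau}|\le\sqrt B$. From the definition of $\nu$,
$$A_\kappa(0,0)=1,\qquad A_\kappa(\sigma,0)^2=\nu_{\kappa+\sigma}/\nu_\kappa,\qquad A_\kappa(\sigma,\tau)=O(B^{-1/2})\quad(\sigma,\tau\ne0),$$
and similarly for $A_\kappa(0,\tau)$. There are three kinds of column.

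If $|\kappa|\ge2$, then $\|A_\kappa\|=O(1)$. By (9), there are $O(\Lambda)$ such columns.

If $|\kappa|=1$, then $\nu_{\kappa+\sigma}=O(\Lambda)$ for $\sigma\ne0$, so the fact gives $\|A_\kappa\|\le1+O(\Lambda/\nu_\kappa)$. By regularity, there are at most $4t\nu_\kappa$ columns of type $\kappa$. As $Z\ge1$, these first two kinds contribute a factor of at most $e^{O(\Lambda)}$.

The remaining $m(1-O(p))$ columns have $\kappa=0$. Let $\mathbf a$ and $\mathbf a'$ be the vectors with entries $\sqrt{\nu_\sigma/m}$ and $\sqrt{\nu_\tau/m}$, and write $A_0=\mathbf a\mathbf a'^T+\Delta$. The matrix $\Delta$ vanishes in row and column $0$, and has norm $O(B^{-1/2})$. We have
$$\|\mathbf a\|^2=Z^r+O(\Lambda/m),\qquad\|\mathbf a'\|^2=Z^s+O(\Lambda/m).$$
For $\sigma\ne0$, the squared modulus of $(\Delta\mathbf a')_\sigma$ is
$$O\Big(\sum_{\tau\ne0}\frac{B\nu_{\sigma+\tau}^2}{m\nu_\sigma}+\frac{Q\Lambda^2}{m\nu_{10}}+p^3\Big)=O(\Lambda/m),$$
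because $B\nu_{\sigma+\tau}^2/\nu_\sigma=O(\Lambda B^{3-|\sigma|-2|\tau|})$. The same holds for $\Delta^T\mathbf a$. Finally,
$$\mathbf a^T\Delta\mathbf a'=\frac1m\Big(\sum_{\sigma,\tau\ne0}\nu_{\sigma+\tau}u^{\sigma,\tau}+v\Lambda rs\Big)+O(p^2)=\frac{L+O(\Lambda)}m.$$
Indeed, $2\nu_{11}=14\Lambda$ and $\nu_{20}+\nu_{02}=4\Lambda$, while each term with $|\sigma|+|\tau|\ge3$ is $O(\Lambda/\sqrt B)$.

Apply the fact in orthonormal bases beginning with $\mathbf a/\|\mathbf a\|$ and $\mathbf a'/\|\mathbf a'\|$. Since $|L|=O(\Lambda\sqrt Q)$, both $p|L|$ and $|L|^2/m$ are $O(\Lambda)$. We obtain
$$Z^{-(r+s)/2}\|A_0\|\le|1+L/m|+O(\Lambda/m)\le\exp\big((\operatorname{Re}L+O(\Lambda))/m\big).$$
Multiplying over all columns proves (13).

*Step 3: the filter.* Write $\mathcal T_{rs}=e^L\,\mathcal U$. Then $\mathcal U$ is entire, and has norm at most $e^{O(\Lambda)}$ on the polydisc in (13). By Cauchy's estimates, the coefficient of a monomial of degree $i$ in $\mathcal U(u,0)$ has norm at most $e^{O(\Lambda)}\omega^{-i}$. Likewise,
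$$\|\mathcal U(1,c)-\mathcal U(1,0)\|\le e^{O(\Lambda)}Q^{-1/2}.$$

Let $\Phi$ be the linear map on power series which sends $\prod u_{ab}^{i_{ab}}(u'_{ab})^{i'_{ab}}$ to $\prod\varphi_{14\Lambda}(i_{ab})\varphi_{4\Lambda}(i'_{ab})$. In one variable, applying $\varphi_\lambda$ in this way to $e^{\lambda u}u^i$ gives $e^\lambda\,\mathbb E\,\varphi_\lambda(P+i)$. So, by Lemma 4, $\Phi$ sends $e^{L(u,0)}$ times a monomial to exactly $e^{18\Lambda rs}$ whenever all of the exponents are at most $\Lambda/50$. For any other monomial, the value is at most $e^{O(\Lambda)}$. Summing over the monomials,
$$\|\Phi\mathcal T_{rs}(\cdot,0)-e^{18\Lambda rs}\,\mathcal U(1,0)\|\le e^{O(\Lambda)}\omega^{-\Lambda/50}.$$
Since $\mathcal T_{rs}(1,c)=e^{(18+c)\Lambda rs}\,\mathcal U(1,c)$, it follows that
$$\|e^{c\Lambda rs}\Phi\mathcal T_{rs}(\cdot,0)-\mathcal T_{rs}(1,c)\|\le e^{O(\Lambda)}\big(\omega^{-\Lambda/50}+Q^{-1/2}\big)\le e^{O(\Lambda)}\varepsilon^2.$$

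By (10) and (11), the matrix of $H_K$ has the blocks $e^{c\Lambda rs}\Phi\mathcal T_{rs}(\cdot,0)$, scaled on both sides by $g$. By (12) and (13), it is therefore within $e^{O(\Lambda)}\varepsilon^2$ of a psd matrix of norm at most $e^{O(\Lambda)}$. For large $B$, this error is at most $\varepsilon$. □

### 4.3. Sampling the vertices

**Lemma 6.** *There is a list of $n_0$ labels, with $4m\le n_0\le B^{O(\Lambda^2)}$, having the following properties. At least a quarter of the labels are regular, and $Rt^2/\sqrt{n_0}\le\varepsilon$. If $\mu$ is replaced by the empirical distribution $\hat\mu$ of the list, every $H_K$ has its spectrum in $[-2\varepsilon,e^{O(\Lambda)}]$.*

*Proof.* Write $H_K=H_K^++H_K^0$, where $H_K^+$ is the spectral part for the eigenvalues above $\varepsilon$. Then $H_K^0$ has norm at most $\varepsilon$, and $H_K^+$ is a psd kernel for every measure. We have $H_K^+=H_Kf(H_K)H_K$, where $f(x)=1/x$ for $x>\varepsilon$ and $f(x)=0$ otherwise. Hence the entries of $H_K^+$ are at most $(t+1)R^2/\varepsilon$ in absolute value. It suffices to ensure that the squared norms of all the kernels $H_K$ and $H_K^0$ increase by at most $\varepsilon^2$.

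Let $H$ be any one of these kernels. Consider the functions of one label obtained from $H(I,J)H(I',J)$ by fixing $I$, $I'$ and all but one entry of $J$. Over all choices, there are $3^{O(m)}$ such functions, each bounded by $B^{O(\Lambda^2)}$. By Hoeffding's inequality and a union bound, a random list of suitable length $B^{O(\Lambda^2)}$ estimates all of their means within $\eta=\varepsilon^2/(2t^2(t+1))$, and has the other stated properties.

Change the measure on the entries of $J$ one at a time. This shows that, for all $I$ and $I'$, the integral of $H(I,J)H(I',J)$ over $J$ changes by at most $t^2\eta$. These integrals form the kernel of $HH^*$. So, for either choice of measure on $I$, replacing $\mu$ by $\hat\mu$ on $J$ changes $\|H\|^2$ by at most $t^2(t+1)\eta$. By symmetry, the same holds with $I$ and $J$ exchanged. Making the two replacements in turn proves the lemma. □

**Theorem 3.** *For each $t$ there is an integer $C$ such that the following holds for all integers $B,\Lambda\ge C$. There is a graph $G$ on $n\le B^{C\Lambda^2}$ vertices with $\mathrm{las}_t(G)\ge B^{\Lambda/C}$, for which the unit inequalities imply*
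$$\sum_{i\in V}x_i-n\sum_{\{i,j\}\in E}X_{ij}\le CB.\tag{14}$$
*In particular, $\rho(G)\le CB$. The bound on $\mathrm{las}_t$ and the implication (14) persist if we add vertices adjacent to all others.*

*Proof.* The vertices are the positions of the regular labels $z_i$ in the list of Lemma 6. Two are adjacent when $\psi(z_i,z_j)=0$. Note that $n\ge m$. We identify a set of vertices with its tuple of labels, so that a set $T$ of at most $2t$ vertices is stable exactly when $F(T)>0$.

*The rounded psd bound.* Let $s=\sum_ix_i$ and $w=\sum_{\{i,j\}\in E}X_{ij}$. For each coordinate $\ell$, take the inequality (1) with $b_i=z_{i\ell}$ and with no constant term. Adding these, and using regularity, gives
$$\sum_{i\ne j}(z_i\cdot z_j)X_{ij}+8c\Lambda Bs\ge0.$$
The inner products are at most $-\Lambda$ on non-edges, by (9), and at most $m$ on edges. With $k=8cB+1$, and using $X_{ij}\ge0$, we get
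$$s+\sum_{i\ne j}X_{ij}\le ks+2(1+m/\Lambda)w.$$
The inequality (1) that linearises $(s-k)(s-k-1)\ge0$ says that the left side is at least $(2k+1)s-k(k+1)$. Hence $s\le k+mw$, which gives (14). A vertex adjacent to all others can be given the zero label in this argument, and the value zero in the solution below.

*The Lasserre bound.* Put
$$S=B^{\Lambda/(800t^4)},\qquad Y_T=(S/n_0)^{|T|}F(T).$$
Then $Y_\emptyset=1$, and the objective value is at least $S/4$. It remains to show that $(Y_{T\cup T'})$ is psd. As in [19], we group its entries according to $K=T\cap T'$.

For a stable set $K$ with $|K|\le t$, let $M_K$ be the matrix indexed by the sets $I\subseteq V\setminus K$ with $|I|\le t-|K|$, and defined by
$$M_K(I,J)=n_0^{-(|I|+|J|)/2}H_K(I,J)\,\mathbf 1[I\cap J=\emptyset].$$
Without the indicator, this is a principal submatrix of the matrix representing $H_K$ on tuples of positions in the list. The entries removed by the indicator have Frobenius norm at most $Rt^2/\sqrt{n_0}\le\varepsilon$. Thus the spectrum of $M_K$ lies in $[-3\varepsilon,D]$, where $1\le D\le e^{O(\Lambda)}$. Also $M_K(\emptyset,\emptyset)=1$.

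Given real numbers $f_T$ for $|T|\le t$, put $g_T=f_T\sqrt{Y_T}$. Define vectors $w_K$ by $w_K(I)=S^{|I|/2}g_{K\cup I}$. Then
$$\sum_{T,T'}f_Tf_{T'}Y_{T\cup T'}=\sum_Kw_K^TM_Kw_K=\sum_Kq_K-3\varepsilon\sum_K\|w_K\|^2,\tag{15}$$
where $q_K=w_K^T(M_K+3\varepsilon\,\mathrm{Id})w_K\ge0$.

Let $w_K'$ be $w_K$ with its $\emptyset$ entry replaced by zero. By Cauchy–Schwarz, the $\emptyset$ entry of $(M_K+3\varepsilon\,\mathrm{Id})w_K$ has square at most $(1+3\varepsilon)q_K$. That entry equals $(1+3\varepsilon)g_K+(M_Kw_K')(\emptyset)$. Hence
$$g_K^2\le2q_K+2D^2\|w_K'\|^2.$$
Write $\Sigma_j=\sum_{|T|\ge j}g_T^2$. A set of size at most $t$ has at most $2^t$ subsets, so summing over $|K|=j$ gives
$$\Sigma_j\le2\sum_Kq_K+3D^2(2S)^t\,\Sigma_{j+1}.$$
Since $\Sigma_{t+1}=0$, we conclude that
$$\sum_K\|w_K\|^2\le(2S)^t\,\Sigma_0\le e^{O(\Lambda)}S^{t^2+t}\sum_Kq_K\le e^{O(\Lambda)}\varepsilon^{-1/2}\sum_Kq_K.$$
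For large $B$, this makes (15) non-negative. □

### 4.4. The comparison with the hierarchy

**Theorem 4.** *There is an absolute constant $C_0$, and for each $t\ge4$ there are constants $c_t>0$ and $k_t$, such that for all integers $n\ge k\ge k_t$,*
$$2^{c_t\sqrt{\log k\log n}}\le\max\{\mathrm{las}_t(G):|V|=n,\ \rho(G)\le k\}\le2^{C_0\sqrt{\log k\log n}}.$$
*The lower bound holds even if $\rho$ is defined by the unit inequalities alone.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take $C$ from Theorem 3, and put
$$B=\lfloor k/C\rfloor,\qquad\Lambda=\big\lfloor\sqrt{\log n/(C\log B)}\big\rfloor.$$
If $\Lambda\ge C$, take the graph of Theorem 3, and pad it to $n$ vertices with vertices adjacent to all others. Then $\log\mathrm{las}_t(G)\ge(\Lambda/C)\log B=\Omega(\sqrt{\log k\log n})$.

If $\Lambda<C$, then $\log n=O(\log k)$. In that case a disjoint union of $k$ cliques suffices, since both bounds equal $k$. □

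Taking $k=\lfloor n^\delta\rfloor$, with $\delta=\min\{1,c_t^2/5\}$, gives the first of the following corollaries. The second is immediate.

**Corollary 2.** *For each $t$ there is a $\delta>0$ such that, for all large $n$, some $n$-vertex graph has $\rho(G)\le n^\delta$ and $\mathrm{las}_t(G)\ge n^{2\delta}$.*

**Corollary 3.** *On any family of graphs with $\rho(G)\le n^{o(1)}$, the fourth level of the hierarchy, which has polynomial size, also gives a bound of $n^{o(1)}$.*

### 4.5. General semidefinite relaxations

The left side of (14) is the objective of the usual max-cut formulation of the stable set problem [9, Section 2.3], with penalty $n$ per edge. In this form, the separation extends beyond the hierarchy.

We use Theorem 3.8 of Lee, Raghavendra & Steurer [16], in which expectations are uniform on $\{0,1\}^n$. Suppose that $\mathbb E\mathcal D=1$, and that $\mathbb E\mathcal Dg^2\ge0$ for all $g$ of degree at most $t$. Suppose also that $f:\{0,1\}^n\to[0,1]$ satisfies $\mathbb E\mathcal Df<-\eta$, where $0<\eta\le1$. For $N\ge2n$, consider the matrix with entries $f(x_T)$, indexed by the $n$-subsets $T$ of $\{1,\dots,N\}$ and by $x\in\{0,1\}^N$. Its psd rank is at least
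$$\Big(\frac{c'\eta N}{tn^2\|\mathcal D\|_\infty\log N}\Big)^{t/2}\Big(\frac\eta{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef},\tag{16}$$
where $c'>0$ is absolute.

**Theorem 5.** *For each $a>0$ there is a $\delta>0$ such that the following holds for all large $N$. Let $\mathcal K\supseteq C_{N+1}$ be an affine image of an affine section of the cone of psd matrices of order at most $N^a$. Then there is a graph $G$, on a subset of $\{1,\dots,N\}$, for which the supremum of the left side of (14) over $\mathcal K$ is at least $N^\delta$ times its maximum subject to the rounded psd inequalities.*

*Proof.* Apply Theorem 3 with $t=\lceil3a\rceil+6$, $\Lambda=2C$ and $B=\lfloor N^{1/(20tC\Lambda^2)}\rfloor$. Then $N\ge n^{20t}$ and $S:=\mathrm{las}_t(G)\ge B^2$. Define
$$f(x)=n^{-3}\Big(\frac S2-\sum_ix_i+n\sum_{\{i,j\}\in E}x_ix_j\Big).$$
By (14), $n^{-3}\le f\le1$ on $\{0,1\}^n$ when $B$ is large.

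Let $\mathcal L$ be an optimal functional, let $\chi_T=\prod_{i\in T}(1-2x_i)$, and put $\mathcal D=\sum_{|T|\le2t}\mathcal L(\chi_T)\chi_T$. Then $\mathbb E\mathcal Dg=\mathcal L(g)$ for all $g$ of degree at most $2t$. Cauchy–Schwarz gives $|\mathcal L(\chi_T)|\le1$, so $\|\mathcal D\|_\infty\le n^{2t}$. Moreover, $\mathbb E\mathcal Df=-S/(2n^3)<-n^{-3}$. With $\eta=n^{-3}$, the bound (16) is at least $N^{3t/8-1}>N^a+1$.

Suppose that the supremum over $\mathcal K$ were at most $S/2$ for every placement of $G$ on an $n$-subset $T$. Restrict the psd cone to its smallest face containing the section, so that strong duality holds. Each linearised function $f(x_T)$ then equals, on the section, the inner product with a psd matrix plus a non-negative constant. Evaluating at preimages of the cut vectors gives a psd factorisation of order at most $N^a+1$, a contradiction.

So some placement has supremum above $S/2$, while (14) bounds the rounded psd maximum by $CB$. The ratio is at least $B/(2C)$, which is at least $N^\delta$ for a suitable $\delta>0$. □

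## 5. Conclusions

We have measured the projected rounded psd inequalities against the Lasserre hierarchy. The optimism of Giandomenico & Letchford [9] is justified in a strong sense: inequalities with their simple coefficient structure can improve on any fixed level by a polynomial factor, which no fixed number of rounds of Chvátal–Gomory cuts can do. The advantage has a precise limit, given by Theorem 4. Corollary 1 shows that there is no comparable limit in the opposite direction, so the two relaxations complement each other.

The results are asymptotic, and the graphs are far too large to say anything directly about computation. Several questions remain. Can the exponent $\delta$ in Corollary 2 be chosen independently of $t$? Does Theorem 2 already hold at level 2? Finally, our proof of Theorem 5 needs a polynomially bounded penalty, and we do not know whether that theorem holds when the equations $X_{ij}=0$ are imposed exactly.
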